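\documentclass[final,5p]{elsarticle}
\usepackage{amssymb,mathtools,amsthm,enumerate,hyperref}
\biboptions{sort&compress}

\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\F{\mathbb{F}}
\newcommand\Sch{\mathcal{S}}
\renewcommand\d{\mathop{}\!\mathrm{d}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Which Planar Paths Admit Closed-Form Time-Optimal Speed Profiles under Coupled Acceleration Limits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimum-time speed planning is considered when the tangential and normal accelerations share a convex envelope, such as the friction ellipse. Let the envelope be analytic and symmetric in both axes, and let the path be any analytic curve other than a line, circle or logarithmic spiral. It is proved that the accelerating arcs of the optimal profile then have no closed-form general solution, except for at most countably many ratios of the two acceleration limits. Closed form is meant in a differential-algebraic sense that admits quadratures, implicit equations, and all special functions defined by algebraic differential equations. If the curvature is a non-constant polynomial in arc-length, as on a clothoid, no ratio is exceptional. The analytic envelope arcs that give a closed form on every analytic path are also determined. Exceptional ratios do occur, and the parabola under a friction circle is solved as an example.
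\end{abstract}
\end{frontmatter}

\section{Introduction}
Time-optimal speed profiles along a given path are usually computed numerically, but formulas are sought wherever the computation must be fast or exact. Selvaratnam, Cantoni and Manzie~\cite{scm} construct the optimum explicitly for paths with monotone curvature, when the tangential and normal accelerations are limited separately. For a road vehicle, however, the two limits are \emph{coupled}: grip spent on cornering is unavailable for traction. This paper determines how far explicit solutions extend to such constraints. The main result concerns convex acceleration envelopes that are analytic and symmetric in both axes. For each of them, the only analytic paths whose accelerating arcs have a closed form for uncountably many ratios of the acceleration limits are lines, circles and logarithmic spirals. In particular, no formula valid over a range of vehicles exists on any curved polynomial spline segment. On a clothoid, none exists even for a single vehicle.

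Since \cite{bobrow,shin}, optimal profiles have been assembled from arcs of maximum acceleration and maximum braking, each governed by a scalar ODE. The arcs are integrated numerically in~\cite{pham}, and the problem is discretised as a convex program in~\cite{verscheure}. Under decoupled limits, the accelerating arcs do not depend on the curvature. This underlies the constructions in~\cite{scm,consolini}. It also underlies the semi-analytical solutions for clothoids in~\cite{frego,bertolazzi}, where drag leads to a Riccati equation. For a friction ellipse, Velenis and Tsiotras~\cite{velenis} determine how the optimal arcs are concatenated. The arcs then solve a nonlinear ODE that involves the curvature. No earlier proof is known to the author that this ODE lacks a closed form on any path.

For the ellipse, the ODE is equivalent to an Abel equation. Many integrable classes of these are known~\cite{chebterrab}, but absence from such a list proves nothing. Criteria that can prove non-integrability are due to Singer~\cite{singer} for quadratures, and to Casale~\cite{casale} for differentially algebraic first integrals. Casale's criterion is the existence of an invariant projective connection. A version of it is proved below, because the coefficients here need not be algebraic. The proof uses Galois groups of higher variational equations, in the spirit of~\cite{mrs}. That a projective connection restricts holonomy is also a standard idea~\cite{scardua,cousin}. The contribution here is to make these tools apply to all analytic paths and all of the above envelopes at once. The boundary of the envelope is complexified, and solutions are continued around it. A limit of large tangential acceleration then confines the path to a finite-dimensional family, and a second limit leaves only the circles and logarithmic spirals.

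Two further results mark the limits of this obstruction. First, the analytic envelope arcs that give a closed form on every analytic path are classified. They include straight edges, so the rectangle of~\cite{scm} can be replaced by a polygon. Second, for each fixed friction ellipse, solvable paths are constructed that match a given path to any finite order, at any point where the curvature and its derivative are non-zero. The countable set of exceptional ratios therefore cannot be dropped from the main result.

\section{Preliminaries}
\subsection{Notation}
Subscripted variables denote partial derivatives. The Schwarzian derivative of $\Phi$ is
$$\Sch\Phi:=\frac{\Phi'''}{\Phi'}-\frac32\Big(\frac{\Phi''}{\Phi'}\Big)^2 .$$
Analytic functions may be complex-valued, and their quotients are called meromorphic. A \emph{first integral} of
\begin{equation}\frac{\d w}{\d t}=H(t,w)\label{eq:ode}\end{equation}
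is a non-constant analytic $I$, on some connected open set, with $I_t+HI_w=0$. Let $\F\supset\CC$ be a field of meromorphic functions that is closed under both partial derivatives. Then $I$ is of \emph{finite type} over $\F$ if $I$ and all its partial derivatives generate a field of finite transcendence degree over $\F$.

A \emph{connection} for \eqref{eq:ode} is a solution $Q$ of
\begin{equation}Q_t+HQ_w+2H_wQ+H_{www}=0.\label{eq:conn}\end{equation}
A germ $\Phi(w)=w+cw^n+O(w^{n+1})$, with $c\neq0$ and $n\geq2$, is said to have \emph{order} $n$.

\subsection{Technical results}
Three facts about connections are required. They are essentially known, and are proved here in the form needed. The first is the version of Casale's criterion~\cite{casale} mentioned above.

Its proof uses the following results from \cite[Chapter 1]{vdps}. A linear system over a differential field with constants $\CC$ has a Picard--Vessiot extension. This is the fraction field of a ring that is generated by a fundamental matrix and its inverse, and that has no non-zero proper differential ideal. The Galois group is a linear algebraic group, whose dimension is the transcendence degree of the extension. Elements fixed by its identity component are algebraic over the base field.

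\begin{proposition}\label{prop:criterion}
If $H\in\F$, and \eqref{eq:ode} has a first integral of finite type over $\F$, then it has a connection in $\F$.
\end{proposition}
\begin{proof}
Put $D:=\partial_t+H\partial_w$. For any first integral $I$, the functions $y_j=\partial_w^jI$, $j\geq1$, satisfy $y_1\neq0$ and
\begin{equation}Dy_j=-\sum_{i=1}^j\binom ji(\partial_w^iH)\,y_{j-i+1}.\label{eq:jets}\end{equation}
For any solution of \eqref{eq:jets} with $y_1\ne0$, the quantities $a:=y_2/y_1$ and $S:=y_3/y_1-\frac32a^2$ satisfy
\begin{align}
Da+H_wa+H_{ww}&=0,\label{eq:affine}\\
DS+2H_wS+H_{www}&=0.\label{eq:proj}
\end{align}
Suppose there is no connection in $\F$. This has three consequences.
\begin{itemize}
\item Equation \eqref{eq:proj} has no solution algebraic over $\F$, because its normalised trace would be a solution in $\F$.
\item Equation \eqref{eq:affine} has no algebraic solution $a$, because $a_w-a^2/2$ would solve \eqref{eq:proj}. Here, both partial derivatives extend uniquely to the algebraic closure, and $\partial_wD=D\partial_w+H_w\partial_w$.
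\item The constants of $(\F,D)$ are $\CC$, because a first integral in $\F$ would give $S\in\F$.
\end{itemize}

Fix $n\geq3$, and form the Picard--Vessiot extension of $(\F,D)$ for the equations \eqref{eq:jets} with $j\leq n$. Encode a solution as $Y=\sum_{j=1}^ny_je^j/j!$, modulo $e^{n+1}$. The system becomes
$$DY=-\Big(\sum_{i\geq1}(\partial_w^iH)\frac{e^i}{i!}\Big)\partial_eY,$$
so products of solutions are solutions. Choose $Y$ with $y_1\neq0$. Then $Y,\dots,Y^n$ is a basis of solutions, and the Picard--Vessiot ring is $\F[y_1^{\pm1},y_2,\dots,y_n]$.

The Galois group preserves products. Its Lie algebra $\mathfrak g$ therefore consists of derivations $v=\sum_{j=1}^n v_jE_j$ of the algebra of solutions, where $E_jY=Y^j$ and
$$[E_i,E_j]=(j-i)E_{i+j-1},$$
with $E_j=0$ for $j>n$. Such a $v$ sends $y_1$, $a$ and $S$ to $v_1y_1$, $2v_2y_1$ and $6v_3y_1^2$, respectively.

If $v_1=0$ throughout $\mathfrak g$, then $y_1$ is algebraic, and $(\partial_wy_1)/y_1$ is an algebraic solution of \eqref{eq:affine}. Thus, some $v\in\mathfrak g$ has $v_1=1$. It is triangular with eigenvalues $1,\dots,n$, and replacing $Y$ by an eigenvector with eigenvalue $1$ makes $v=E_1$. Since $[E_1,\cdot]$ has distinct eigenvalues, $\mathfrak g$ is now spanned by some of the $E_j$. It contains $E_2$ because $a$ is not algebraic, and $E_3$ because $S$ is not. Taking brackets, it contains every $E_j$.

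Hence $y_1,\dots,y_n$ are algebraically independent over $\F$. For any first integral $I$, the homomorphism $y_j\mapsto\partial_w^jI$ on the Picard--Vessiot ring commutes with $D$, so it is injective. As $n$ is arbitrary, $I$ is not of finite type.
\end{proof}

Now let $t$ range over a Riemann surface, and $w$ over a disc. Continuing solutions of \eqref{eq:ode} around a loop based at $t=b$, within the region where $H$ is holomorphic, maps initial values to final values. This map $\Phi$ is the \emph{holonomy} of the loop.

\begin{proposition}\label{prop:holonomy}
Let $Q$ be a meromorphic connection whose polar set does not contain the line $t=b$. Then $q:=Q(b,\cdot)$ satisfies
\begin{equation}(q\circ\Phi)\,\Phi'^2+\Sch\Phi=q\label{eq:inv}\end{equation}
for the holonomy $\Phi$ of every loop based at $b$.
\end{proposition}
\begin{proof}
Let $\Theta(t,w)$ be the solution with $\Theta(b,w)=w$. Its Schwarzian in $w$ obeys $\partial_t\Sch\Theta=H_{www}(t,\Theta)\Theta_w^2$. By \eqref{eq:conn}, the meromorphic function $Q(t,\Theta)\Theta_w^2+\Sch\Theta$ is therefore independent of $t$. Its values at the two ends of the loop are the two sides of \eqref{eq:inv}.
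\end{proof}

\begin{remark}[Changes of variable]\label{rem:change}
A connection remains one after a change of the variable $t$. After a change $w=w(z)$, the chain rule for Schwarzians shows that $Qw'^2+\Sch w$ is a connection for the transformed equation.
\end{remark}

\begin{proposition}\label{prop:order}
Let $q$ be meromorphic at $0$. All non-identity germs $\Phi(w)=w+O(w^2)$ that satisfy \eqref{eq:inv} have the same order.
\end{proposition}
\begin{proof}
Let $\Phi=w+cw^n+\cdots$ have order $n$. Write $q=q_\nu w^\nu+O(w^{\nu+1})$, where $\nu\leq-2$, and $q_\nu\neq0$ if $\nu<-2$. Then
\begin{align*}
(q\circ\Phi)\Phi'^2-q&=cq_\nu(\nu+2n)w^{\nu+n-1}+O(w^{\nu+n}),\\
\Sch\Phi&=cn(n-1)(n-2)w^{n-3}+O(w^{n-2}).
\end{align*}
If $\nu<-2$, then \eqref{eq:inv} forces $n=-\nu/2$. If $\nu=-2$, it forces $n(n-2)=-2q_{-2}$. In both cases, $q$ determines $n\geq2$.
\end{proof}

\section{Problem formulation}
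Consider a planar path of length $L$, with curvature $\kappa(s)$ at arc-length $s$. If $x(s)$ is the squared speed, the tangential acceleration is $x'/2$ and the normal acceleration is $|\kappa|x$.

An \emph{envelope} is a compact convex set $\mathcal E\subset\R^2$ that is symmetric in both axes, and has $(1,0)$ and $(0,1)$ on its boundary. Define
$$\varphi(u):=\max\{f\mid(u,f)\in\mathcal E\},\qquad u\in[0,1].$$
This is the fraction of the tangential limit that remains when a fraction $u$ of the normal limit is in use. It is concave and non-increasing. The decoupled limits of~\cite{scm} correspond to $\varphi=1$, and the friction ellipse to $\varphi(u)=\sqrt{1-u^2}$.

\begin{problem}[Coupled limits]\label{prob}
Given $A,B,C>0$, $v_0\geq0$ and $V,v_L\in(0,\infty]$, minimise $\int_0^Lx(s)^{-1/2}\d s$ over absolutely continuous $x:[0,L]\to[0,\infty)$, subject to $x(0)\leq v_0^2$, $x(L)\leq v_L^2$, $x\leq V^2$, $|\kappa|x\leq C$, and
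$$-2B\varphi(|\kappa|x/C)\leq x'\leq2A\varphi(|\kappa|x/C)$$
almost everywhere.
\end{problem}

Any formula for the optimum must solve the \emph{full-throttle equation}
\begin{equation}x'=2A\varphi(|\kappa|x/C)\label{eq:throttle}\end{equation}
for an interval of initial values, as shown next.

\begin{lemma}\label{lem:optimal}
Let $\kappa$ be continuous, and
$$v_0^2<m:=\min\{V^2,v_L^2,C/\max|\kappa|\}.$$
Let $\bar x$ solve \eqref{eq:throttle} with $\bar x(0)=v_0^2$, up to the first $s_1$ at which $\bar x=m$ or $s_1=L$. Every solution of Problem~\ref{prob} equals $\bar x$ on $[0,s_1]$.
\end{lemma}
\begin{proof}
If $x$ is feasible, then $x'\leq\bar x'$ almost everywhere that $x>\bar x$, because $\varphi$ is non-increasing. Hence $x\leq\bar x$ on $[0,s_1]$. Extended by a constant, $\bar x$ is feasible with finite cost. So is $\max\{x,\bar x\}$, which costs strictly less than $x$ unless $x\geq\bar x$.
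\end{proof}

Braking arcs satisfy the same equation on the reversed path, with $B$ in place of $A$. On a straight line, \eqref{eq:throttle} is trivial. Any other analytic path can be restricted to an arc without inflections, and reflected if necessary, so that the following holds. It is in force from here on.

\begin{assumption}\label{ass:path}
The curvature $\kappa$ is real-analytic and positive.
\end{assumption}

Introduce the heading $\theta:=\int\kappa\d s$, the radius $\rho:=1/\kappa$, and
$$u:=\frac{\kappa x}{C},\qquad\mu:=\frac{2A}{C},\qquad g:=\frac{\d\rho}{\d s}=\frac{\d\log\rho}{\d\theta}.$$
Then \eqref{eq:throttle} becomes
\begin{equation}\frac{\d u}{\d\theta}=P(\theta,u):=\mu\varphi(u)-g(\theta)u.\label{eq:main}\end{equation}
Every real-analytic $g(\theta)$ arises from a path. It is constant iff the path is an arc of a circle or of a logarithmic spiral.

\begin{definition}[Solvability]\label{def:solvable}
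Let $\varphi$ be analytic on an open interval $U\subset(0,1)$. Let $\F$ be the field generated over $\CC$ by $u\in U$, together with $g(\theta)$, $\varphi(u)$ and all their derivatives. Equation \eqref{eq:main} is \emph{solvable} iff it has a first integral of finite type over $\F$, on some open set.
\end{definition}

\begin{remark}[Scope of the definition]\label{rem:scope}
Finite type is preserved by algebraic operations, differentiation and quadrature. It is also preserved by substitution into any function that satisfies an algebraic ODE. This covers the elementary, Fresnel, Bessel, hypergeometric, elliptic and Painlev\'e functions. Solutions of auxiliary algebraic ODEs, with coefficients drawn from the path, may be used as well.

Both implicit formulas $I(s,x)=\text{constant}$ and explicit formulas $x=X(s,z)$ are covered, where $z$ is a constant of integration such as $v_0^2$. Indeed, suppose $X_z\neq0$, and that $X,X_z,X_{zz},\dots$ generate a field of finite transcendence degree over $\CC(z,\kappa,\kappa',\dots)$. Solve locally for $z=I(\theta,u)$. The $u$-derivatives of $I$ are rational in $\kappa,X_z,X_{zz},\dots$, and the others follow from $I_\theta=-PI_u$. All derivatives of $\kappa$ lie in $\F(\kappa)$, so $I$ is of finite type.
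\end{remark}

The main results concern envelopes without corners, for which $U=(0,1)$.

\begin{assumption}\label{ass:oval}
The boundary of $\mathcal E$ is a regular real-analytic closed curve.
\end{assumption}

Examples include the friction ellipse, and the superellipses $u^{2i}+f^{2j}=1$ with positive integers $i,j$. The latter approximate the decoupled limits arbitrarily well.

\section{Classification of the solvable cases}
The principal result is the following.

\begin{theorem}[Paths]\label{thm:paths}
Under Assumptions \ref{ass:path} and \ref{ass:oval}, exactly one of the following holds.
\begin{enumerate}[i)]
\item The path is an arc of a circle or logarithmic spiral, and \eqref{eq:main} is solvable for every $\mu>0$.
\item Equation \eqref{eq:main} is solvable for at most countably many $\mu>0$.
\end{enumerate}
\end{theorem}

No regularity in $\mu$ is demanded of the closed form, which may be different for each ratio. Since logarithmic spirals are not algebraic, the second alternative holds on every non-circular algebraic path, including the cubic in~\cite{scm}. For clothoids and other polynomial spirals, there are no exceptional ratios.

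\begin{theorem}[Polynomial curvature]\label{thm:poly}
Under Assumptions \ref{ass:path} and \ref{ass:oval}, if $\kappa$ is a non-constant polynomial in $s$, then \eqref{eq:main} is not solvable for any $\mu>0$.
\end{theorem}

The next result does not need Assumption~\ref{ass:oval}. It applies to each analytic arc of an envelope with corners.

\begin{theorem}[Envelopes]\label{thm:envelopes}
Fix $\mu>0$, and let $\varphi$ be analytic on $U$. Equation \eqref{eq:main} is solvable on every path satisfying Assumption~\ref{ass:path} iff, on $U$, either
\begin{align}
\varphi(u)&=\alpha u+\beta u^{1+p}+\gamma u^{1-p},\quad\text{or}\label{eq:tri}\\
\varphi(u)&=u\,(\alpha+\beta\log u+\gamma\log^2u),\label{eq:log}
\end{align}
for some $\alpha,\beta,\gamma,p\in\CC$ with $p\neq0$.
\end{theorem}

The choice $p=1$ gives all quadratic polynomials $\varphi$, and in particular the edges of polygons. The last result shows that ``at most countably many'' cannot be replaced by ``no'' in Theorem~\ref{thm:paths}.

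\begin{theorem}[Exceptional ratios]\label{thm:exceptions}
Let $\varphi(u)=\sqrt{1-u^2}$, and fix $\mu>0$ and an integer $N\geq1$. For every path satisfying Assumption~\ref{ass:path} with $\kappa'(0)\neq0$, there is an analytic arc on which \eqref{eq:main} is solvable, and whose curvature has the same Taylor polynomial of degree $N$ at $s=0$.
\end{theorem}

The rest of this section contains the proofs. The loops used for Theorems \ref{thm:paths} and \ref{thm:poly} are constructed first. Theorem~\ref{thm:poly} is treated next, because it displays the obstruction most simply.

\subsection{The complexified envelope}
Under Assumption~\ref{ass:oval}, the boundary of $\mathcal E$ has a regular, clockwise, $2\pi$-periodic analytic parametrisation $(u(t),f(t))$. It extends holomorphically to a cylinder
$$\mathcal N:=\{t\in\CC/2\pi\mathbb Z\mid|\operatorname{Im}t|<2\eta\}.$$
With dots denoting $t$-derivatives, define
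$$h:=u/f,\qquad\omega:=\dot u/f.$$
Let $\Gamma_\pm$ be the loops $\operatorname{Im}t=\pm\eta$, oriented by increasing $\operatorname{Re}t$. Let $\sigma$ be a small circle around the point $t_0$ of pure cornering, where $(u,f)=(1,0)$.

\begin{lemma}\label{lem:loops}
Under Assumption~\ref{ass:oval}, the following hold for sufficiently small $\eta$.
\begin{enumerate}[i)]
\item Each of $u$ and $f$ has exactly two zeros in $\mathcal N$, which are real and simple. On $\Gamma_\pm$, $h$ takes no real value.
\item The function $\omega$ is holomorphic, and both integrals $\oint_{\Gamma_\pm}\omega\d t$ equal the same $T>0$.
\item There is an integer $k\geq1$ such that $h^j\omega$ is holomorphic at $t_0$ for $0\leq j<k$, and $c:=\oint_\sigma h^k\omega\d t\neq0$.
\item $\oint_{\Gamma_\pm}(\dot u/u)\d t=\mp2\pi\mathrm i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The origin is interior to the convex set $\mathcal E$, so $\dot uf-u\dot f>0$ for real $t$. The boundary therefore crosses each axis twice, transversally. Moreover, $h=\tan\psi$, with $\psi$ real and $\dot\psi>0$ for real $t$. Hence $\operatorname{Im}\psi\neq0$ on $\Gamma_\pm$ for small $\eta$, which gives i).

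By symmetry, $\dot u=0$ wherever $f=0$, so $\omega$ is holomorphic. For real $t$, $\dot u$ has the sign of $f$. Cauchy's theorem then gives ii). For iii), let $k-1$ be the order of vanishing of $\omega$ at $t_0$. Since $h$ has a simple pole there, so does $h^k\omega$.

The two integrals in iv) are imaginary and conjugate, so their sum is zero. By the argument principle, the one over $\Gamma_-$ exceeds the other by $4\pi\mathrm i$.
\end{proof}

Now take $t$ as the independent variable in \eqref{eq:main}, which becomes
\begin{equation}\frac{\d\theta}{\d t}=\frac{\dot u}{\mu f-g(\theta)u}=\frac{\omega}{\mu-g(\theta)h}.\label{eq:swapped}\end{equation}
Let $\Delta$ be a complex disc on which $g$ is holomorphic. Since $\varphi(u)=f$ and $\partial_u=\dot u^{-1}\partial_t$, every element of $\F$ extends meromorphically to $\mathcal N\times\Delta$.

If \eqref{eq:main} is solvable, then Proposition~\ref{prop:criterion}, applied to $\d\theta/\d u=1/P$, gives a connection $Q\in\F$ for \eqref{eq:swapped}. It is rational in $g$ and finitely many of its derivatives, so it continues meromorphically wherever $g$ does.

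The base point $b$ is always chosen non-real, and such that Proposition~\ref{prop:holonomy} applies. The loops $\Gamma_\pm$ and $\sigma$ are joined to $b$ by fixed paths that avoid the zeros of $uf$. These are traversed out and back, so they contribute nothing to the integrals below.

\subsection{Polynomial curvature}
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\kappa$ have degree $d\geq1$, and suppose \eqref{eq:main} is solvable. Put $w:=1/s$. Both $g=(1/\kappa)'$ and $W:=\d w/\d\theta=-w^2/\kappa$ are rational in $w$. They vanish at $0$ to orders $d+1$ and $d+2$, respectively. For small $w$, along each of the loops, \eqref{eq:swapped} reads
\begin{equation}\frac{\d w}{\d t}=W\sum_{j\geq0}\mu^{-j-1}g^jh^j\omega.\label{eq:series}\end{equation}
By Remark~\ref{rem:change}, this has a connection that is meromorphic near $w=0$. The solution starting at $w$ remains $w+O(w^2)$. By Lemma~\ref{lem:loops}\,ii), the holonomy of $\Gamma_+$ is therefore
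$$w+T\mu^{-1}W(w)\,(1+O(w)),$$
which has order $d+2$.

If the terms with $j\geq k$ are deleted from \eqref{eq:series}, the equation is holomorphic inside $\sigma$, and the holonomy of $\sigma$ is the identity. Restoring them gives, by variation of constants, the holonomy
$$w+c\mu^{-k-1}W(w)g(w)^k(1+O(w)).$$
This has order $d+2+k(d+1)$, which contradicts Propositions \ref{prop:holonomy} and \ref{prop:order}.
\end{proof}

For the friction ellipse, even a single arc cannot be obtained by quadratures. A function is \emph{Liouvillian} if it is built from rational functions by finitely many algebraic operations, exponentials and quadratures.

\begin{corollary}\label{cor:single}
Let $\varphi(u)=\sqrt{1-u^2}$, and let $\kappa$ be a non-constant polynomial. No solution arc of \eqref{eq:throttle} with $0<\kappa x<C$ lies in the zero set of a non-zero Liouvillian function of $(s,x)$ that is analytic near the arc.
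\end{corollary}
\begin{proof}
The substitution $u=(1-r^2)/(1+r^2)$ makes $\d r/\d s$ rational in $(s,r)$. By \cite[Theorem 1]{singer}, if a solution of such an equation satisfies a Liouvillian relation, then either it is algebraic, or there is a first integral with integrating factor $\exp\int\xi$, where $\xi$ is a closed rational $1$-form. The latter is excluded by Theorem~\ref{thm:poly}. So $x$ is algebraic, and all its branches satisfy
$$\frac{x'^2}{4A^2}+\frac{\kappa^2x^2}{C^2}=1.$$
Consider their Puiseux expansions. No branch is unbounded at a finite point, since the first term would dominate. Every branch tends to zero at infinity, since otherwise the second term would dominate. The elementary symmetric functions of the branches are thus polynomials that vanish at infinity. Hence $x=0$, which is not a solution.
\end{proof}

\subsection{Large tangential acceleration}
Proving Theorem~\ref{thm:paths} requires a limit in $\mu$. The connections for different ratios are first replaced by a single family.

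\begin{lemma}\label{lem:uniform}
If \eqref{eq:main} is solvable for uncountably many $\mu$, then some $Q\in\F(\mu)$ is a connection for $\d\theta/\d u=1/P$ for all but finitely many $\mu\in\CC$.
\end{lemma}
\begin{proof}
The field $\F$ is the fraction field of the algebra
$$\mathcal A:=\CC[u,g,g',\dots,\varphi,\varphi',\dots],$$
which has countable dimension. Hence there is a finite-dimensional subspace $\mathcal W\subset\mathcal A$ such that, for infinitely many $\mu$, a connection has the form $Q_1/Q_2$ with $Q_1,Q_2\in\mathcal W$.

After multiplication by $Q_2^2P^4$, condition \eqref{eq:conn} is a system of polynomial equations in $\mu$ and the coordinates of $Q_1,Q_2$. It defines a subvariety of $\CC\times\mathcal W\times(\mathcal W\setminus\{0\})$, whose projection to $\CC$ has infinite image. The generic fibre is therefore non-empty, and has a point over a finite extension of $\CC(\mu)$.

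This point gives a connection in a finite extension of $\F(\mu)$, with $\mu$ an indeterminate. Its normalised trace is a connection in $\F(\mu)$. The denominator of the trace vanishes identically for only finitely many values of $\mu$.
\end{proof}

From now on, $b$ is fixed so that this denominator does not vanish identically on $t=b$. Proposition~\ref{prop:holonomy} then applies, with the same loops, for all but finitely many $\mu$.

\begin{lemma}\label{lem:family}
Suppose Assumption~\ref{ass:oval} holds, and \eqref{eq:main} is solvable for uncountably many $\mu$. With $k$ as in Lemma~\ref{lem:loops}, the function $y:=g^k$ of $\theta$ satisfies $y'''=\lambda^2y'$ for some constant $\lambda\in\CC$.
\end{lemma}
\begin{proof}
Put $\epsilon:=1/\mu$. For small $\epsilon$, \eqref{eq:swapped} reads
$$\frac{\d\theta}{\d t}=\sum_{j\geq0}\epsilon^{j+1}g(\theta)^jh^j\omega,$$
and solutions move by $O(\epsilon)$ along each loop. As before, the terms with $j<k$ alone give $\sigma$ trivial holonomy. By Lemma~\ref{lem:loops}, the holonomies of $\Gamma_+$ and $\sigma$ are
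\begin{equation}\begin{split}
&\theta+\epsilon T+O(\epsilon^2),\\
&\theta+\epsilon^{k+1}c\,y(\theta)+O(\epsilon^{k+2}),
\end{split}\label{eq:two}\end{equation}
locally uniformly in $\Delta$.

Take $Q$ from Lemma~\ref{lem:uniform}. Then $q=Q(b,\cdot)$ is rational in $\epsilon$. On a suitable subdisc of $\Delta$,
$$q=\epsilon^{-\nu}\big(q_0(\theta)+O(\epsilon)\big),$$
where the bracket is holomorphic in $(\theta,\epsilon)$, $\nu\geq0$, and $q_0\not\equiv0$ if $\nu>0$. For a holonomy $\theta+\epsilon^jv(\theta)+O(\epsilon^{j+1})$, the coefficient of $\epsilon^{j-\nu}$ in \eqref{eq:inv} gives
$$vq_0'+2v'q_0=\begin{cases}0,&\text{if }\nu>0,\\-v''',&\text{if }\nu=0.\end{cases}$$
The first map in \eqref{eq:two} shows that $q_0$ is constant. The second then gives $y'=0$ if $\nu>0$, and $y'''=-2q_0y'$ if $\nu=0$.
\end{proof}

\subsection{Exclusion of the remaining paths}
Lemma~\ref{lem:family} makes $g^k$ an entire function, although $g$ was only given locally. The connection can therefore be followed to a place where $g$ is infinite.

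\begin{proof}[Proof of Theorem~\ref{thm:paths}]
If $g$ is constant, then
$$I=\theta-\int\frac{\d u}{\mu\varphi(u)-gu}$$
is a first integral of finite type. Suppose, to obtain a contradiction, that $g$ is not constant and \eqref{eq:main} is solvable for uncountably many $\mu$. Lemma~\ref{lem:family} leaves two cases.
\begin{itemize}
\item If $\lambda=0$, then $y$ is a polynomial of degree $d\in\{1,2\}$. Put $\theta=w^{-k}$.
\item Otherwise, $y=a_0+a_1\mathrm e^{\lambda\theta}+a_2\mathrm e^{-\lambda\theta}$. The sign of $\lambda$ can be chosen so that $a_1\neq0$. Put $\theta=-(k/\lambda)\log w$ and $d:=1$.
\end{itemize}
In both cases, $y$ is meromorphic in $w$, with a pole of order $kd$ at $0$. Continuing $g=y^{1/k}$ along a path that avoids the zeros of $y$ gives a meromorphic germ
$$g=w^{-d}(g_0+O(w)),\qquad g_0\neq0.$$
Also, $W:=\d w/\d\theta$ is a monomial of positive degree. Thus $W/g=c_0w^n+O(w^{n+1})$, with $c_0\neq0$ and $n\geq2$. Equation \eqref{eq:swapped} becomes
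\begin{equation}\frac{\d w}{\d t}=-\frac Wg\cdot\frac{\dot u}{u-\mu f/g}.\label{eq:infinity}\end{equation}
All $\theta$-derivatives of $g$ are meromorphic in $w$. By Lemma~\ref{lem:uniform} and Remark~\ref{rem:change}, \eqref{eq:infinity} has a connection that is meromorphic near $w=0$, for all but finitely many $\mu$.

Fix such a $\mu$. By Lemma~\ref{lem:loops}\,iv), the holonomy of $\Gamma_\pm$ is
$$w\pm2\pi\mathrm i\,c_0w^n+O(w^{n+1}).$$
Each has order $n$, whereas their composition is $w+O(w^{n+1})$. Propositions \ref{prop:holonomy} and \ref{prop:order} imply that the composition is the identity. This holds for all sufficiently large $\mu$.

Now put $\mu=\delta^{-d}$, $w=\delta z$ and $\zeta:=z^d/g_0$, and let $\delta\downarrow0$. Then \eqref{eq:infinity} becomes
$$\frac{\d z}{\d t}=-\delta^{n-1}\Big(c_0z^n\frac{\dot u}{u-\zeta f}+O(\delta)\Big),$$
uniformly along both loops, for $z$ in a small disc that is independent of $\delta$. On a smaller such disc, the composed holonomy is
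$$z-\delta^{n-1}c_0z^n\Psi(\zeta)+O(\delta^n),$$
where
$$\Psi(\zeta):=\oint_{\Gamma_+}\frac{\omega\d t}{h-\zeta}+\oint_{\Gamma_-}\frac{\omega\d t}{h-\zeta}.$$
Since the composed holonomy is the identity, $\Psi$ vanishes near $\zeta=0$. By Lemma~\ref{lem:loops}\,i), $\Psi$ is analytic along the whole real axis, so it vanishes there. But Lemma~\ref{lem:loops}\,ii) gives
$$\lim_{\zeta\to+\infty}\zeta\Psi(\zeta)=-2T\neq0,$$
which is a contradiction.
\end{proof}

\subsection{Envelopes that are solvable on every path}
The sufficiency part of Theorem~\ref{thm:envelopes} is the classical superposition rule for Riccati equations. The necessity part is an analogue of Lie's theorem on such rules; see~\cite{carinena}.

\begin{proof}[Proof of Theorem~\ref{thm:envelopes}]
Put $w:=u^p$ in case \eqref{eq:tri}, and $w:=\log u$ in case \eqref{eq:log}. Then \eqref{eq:main} becomes a Riccati equation for $w$. The cross-ratio of $w$ with three particular solutions is a first integral of finite type.

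Conversely, take $g$ to be Euler's gamma function on an interval of positive $\theta$. By H\"older's theorem~\cite{holder}, $g,g',g'',\dots$ are algebraically independent over $\CC$. They remain so over $\F_0:=\CC(u,\varphi,\varphi',\dots)$, whose elements do not depend on $\theta$. Proposition~\ref{prop:criterion} gives $R\in\F$ with
\begin{equation}R_\theta+PR_u+2P_uR+P_{uuu}=0.\label{eq:R}\end{equation}
Suppose $R$ depends on some $g^{(j)}$, with $j\geq0$ maximal. Then $g^{(j+1)}$ occurs in \eqref{eq:R} with the non-zero coefficient $\partial R/\partial g^{(j)}$, which is impossible. Hence $R\in\F_0$.

The coefficient of $g$ in \eqref{eq:R} now gives $uR'+2R=0$, so $R=(1-p^2)/(2u^2)$ for some $p\in\CC$. The remaining terms give
$$u^3\varphi'''+(1-p^2)(u\varphi'-\varphi)=0.$$
This Euler equation has exponents $1$ and $1\pm p$. Its solutions are \eqref{eq:tri} if $p\neq0$, and \eqref{eq:log} if $p=0$.
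\end{proof}

\subsection{Exceptional ratios}
The construction below uses Darboux's method of forming an integrating factor from particular solutions.

\begin{proof}[Proof of Theorem~\ref{thm:exceptions}]
With $\tau:=u/\sqrt{1-u^2}$, equation \eqref{eq:main} becomes
\begin{equation}\frac{\d\tau}{\d\theta}=F:=(1+\tau^2)(\mu-g\tau).\label{eq:abel}\end{equation}
Suppose it has solutions $\tau_0,\dots,\tau_N$ such that
\begin{equation}\sum_jb_j\tau_j=\mu/g\label{eq:balance}\end{equation}
for some constants $b_j$. Put $2\beta:=\sum_jb_j-3$, and
$$M:=(1+\tau^2)^\beta\prod_j(\tau-\tau_j)^{-b_j}.$$
Then $m:=(\partial_\theta+F\partial_\tau)\log M+F_\tau$ is a quadratic polynomial in $\tau$. The coefficients of $\tau^2$ and $\tau$ are, respectively,
$$-g\Big(2\beta-\sum_jb_j+3\Big),\qquad g\sum_jb_j\tau_j-\mu,$$
and both vanish. Thus $m$ depends on $\theta$ only, and the form $M\mathrm e^{-\int m\d\theta}(\d\tau-F\d\theta)$ is closed. Its primitive is a first integral of finite type.

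It remains to arrange \eqref{eq:balance}. Let $g^*$ belong to the given path, with $\theta=0$ at $s=0$, so that $g^*(0)\neq0$. Let $\tau^*(\theta;z)$ solve \eqref{eq:abel} for $g^*$, with initial value $z$. By induction, $\partial_\theta^n\tau^*(0;z)$ is a polynomial in $z$ of degree exactly $2n+1$. These polynomials are linearly independent. Hence there are real $z_0,\dots,z_N$ and $b_0,\dots,b_N$ such that
$$\sum_jb_j\tau^*(\theta;z_j)=\mu/g^*(\theta)+O(\theta^{N+1}).$$
Now let the $\tau_j$ solve the autonomous analytic system obtained by substituting $g:=\mu/\sum_jb_j\tau_j$ into \eqref{eq:abel}, with $\tau_j(0)=z_j$. Then \eqref{eq:balance} holds near $0$, and $g(0)=g^*(0)$.

If $g$ and $g^*$ agree to order $n-1<N$, then $\tau_j$ and $\tau^*(\cdot;z_j)$ agree to order $n$, and so do $g$ and $g^*$. They therefore agree to order $N$. The required arc has $\rho=\kappa(0)^{-1}\exp\int_0^\theta g$ and $s=\int_0^\theta\rho$.
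\end{proof}

\begin{remark}[Relationship to Loewner's equation]
For the friction ellipse, put $u=\cos\chi$, so that
\begin{equation}\frac{\d\chi}{\d\theta}=g\cot\chi-\mu.\label{eq:chi}\end{equation}
If $\kappa'<0$, then $\ell:=2\log\rho$ can serve as the independent variable, and $\Omega:=2\chi+2\mu\theta$ obeys
$$\frac{\d\Omega}{\d\ell}=\cot\frac{\Omega-2\mu\theta}{2}.$$
This is the radial Loewner equation on the unit circle, driven by a multiple of the heading. Logarithmic spirals correspond to linear driving, whose half-plane counterpart is solved in~\cite{knk}.
\end{remark}

\section{Example}
Consider a parabola, traversed outwards from its vertex, where the radius is $\rho_0$. Then $\rho=\rho_0\sec^3\theta$ and $g=3\tan\theta$. By Theorem~\ref{thm:paths}, equation \eqref{eq:main} is solvable for at most countably many shapes of friction ellipse.

The friction circle, with $A=C$ and $\mu=2$, is one of them. Put $\alpha:=\chi-\theta$. Equation \eqref{eq:chi} gives
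$$\frac{\d\alpha}{\d\theta}=-\frac{3\sin\alpha}{\cos\theta\,\sin(\theta+\alpha)},$$
and exchanging the variables makes it linear:
$$\frac{\d(\tan\theta)}{\d\alpha}=-\frac{1+\tan\theta\cot\alpha}{3}.$$
The equation thus belongs to the inverse-linear class of~\cite{chebterrab}.

Let $v_0^2<C\rho_0$, and $\alpha_0:=\arccos(v_0^2/(C\rho_0))$. The full-throttle arc is
\begin{align*}
\tan\theta&=\frac{1}{3(\sin\alpha)^{1/3}}\int_\alpha^{\alpha_0}(\sin a)^{1/3}\d a,\\
x&=C\rho_0\,\frac{\cos(\theta+\alpha)}{\cos^3\theta},
\end{align*}
with $\alpha$ decreasing from $\alpha_0$ towards $0$. If $V=v_L=\infty$, this profile is feasible. By the comparison argument in Lemma~\ref{lem:optimal}, it dominates every feasible profile, and so it solves Problem~\ref{prob}.

Under the friction circle, then, one quadrature gives the accelerating arcs on a quadratic B\'ezier curve. By Corollary~\ref{cor:single}, no finite number of quadratures gives even one such arc on a clothoid.

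\section{Conclusion}
For analytic envelopes that are symmetric in both axes, Theorem~\ref{thm:paths} identifies the curved analytic paths on which the accelerating arcs have a closed form over a range of acceleration ratios. They are the circles and logarithmic spirals. Theorem~\ref{thm:poly} rules out every ratio when the curvature is a non-constant polynomial. Theorem~\ref{thm:envelopes} identifies the envelope arcs that are solvable on all analytic paths. An exact planner for coupled limits can therefore keep the smooth envelope and build its paths from lines, circles and logarithmic spirals. Alternatively, it can keep the paths and build the envelope from the arcs \eqref{eq:tri} and \eqref{eq:log}.

Theorem~\ref{thm:paths} does not locate the exceptional ratios of a given path, and Theorem~\ref{thm:exceptions} shows that, for the ellipse, no finite set of curvature derivatives at a point with $\kappa'\neq0$ can exclude one. In particular, it remains open whether the parabola is the only curved polynomial path that is solvable under the friction circle. Asymmetric smooth envelopes and speed-dependent limits are also left for future work.

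\begin{thebibliography}{99}
\bibitem{scm} D.~Selvaratnam, M.~Cantoni, and C.~Manzie, ``Explicit time-optimal speed profiles for planar paths with monotone curvature,'' arXiv:2208.12135, 2022.
\bibitem{bobrow} J.~E. Bobrow, S.~Dubowsky, and J.~S. Gibson, ``Time-optimal control of robotic manipulators along specified paths,'' \emph{Int. J. Robotics Research}, vol.~4, no.~3, 1985.
\bibitem{shin} K.~G. Shin and N.~D. McKay, ``Minimum-time control of robotic manipulators with geometric path constraints,'' \emph{IEEE Trans. Automatic Control}, vol.~30, no.~6, 1985.
\bibitem{pham} Q.-C. Pham, ``A general, fast, and robust implementation of the time-optimal path parameterization algorithm,'' \emph{IEEE Trans. Robotics}, vol.~30, no.~6, 2014.
\bibitem{verscheure} D.~Verscheure, B.~Demeulenaere, J.~Swevers, J.~De~Schutter, and M.~Diehl, ``Time-optimal path tracking for robots: A convex optimization approach,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~10, 2009.
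\bibitem{consolini} L.~Consolini, M.~Laurini, M.~Locatelli, and A.~Minari, ``A solution of the minimum-time speed planning problem based on lattice theory,'' \emph{J. Franklin Institute}, vol.~357, 2020.
\bibitem{frego} M.~Frego, E.~Bertolazzi, F.~Biral, D.~Fontanelli, and L.~Palopoli, ``Semi-analytical minimum time solutions with velocity constraints for trajectory following of vehicles,'' \emph{Automatica}, vol.~86, 2017.
\bibitem{bertolazzi} E.~Bertolazzi and M.~Frego, ``Semi-analytical minimum time solution for the optimal control of a vehicle subject to limited acceleration,'' arXiv:1603.06245, 2016.
\bibitem{velenis} E.~Velenis and P.~Tsiotras, ``Minimum-time travel for a vehicle with acceleration limits: Theoretical analysis and receding-horizon implementation,'' \emph{J. Optimization Theory and Applications}, vol.~138, 2008.
\bibitem{chebterrab} E.~S. Cheb-Terrab and A.~D. Roche, ``An Abel ordinary differential equation class generalizing known integrable classes,'' arXiv:math/0002059, 2000.
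\bibitem{singer} M.~F. Singer, ``Liouvillian first integrals of differential equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~333, pp.~673--688, 1992.
\bibitem{casale} G.~Casale, ``Feuilletages singuliers de codimension un, groupo\"ide de Galois et int\'egrales premi\`eres,'' \emph{Ann. Inst. Fourier}, vol.~56, pp.~735--779, 2006.
\bibitem{mrs} J.~J. Morales-Ruiz, J.-P. Ramis, and C.~Sim\'o, ``Integrability of Hamiltonian systems and differential Galois groups of higher variational equations,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~40, 2007.
\bibitem{scardua} B.~Sc\'ardua, ``Transversely affine and transversely projective holomorphic foliations,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~30, 1997.
\bibitem{cousin} G.~Cousin and J.~V. Pereira, ``Transversely affine foliations on projective manifolds,'' arXiv:1305.2175, 2013.
\bibitem{vdps} M.~van~der Put and M.~F. Singer, \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
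\bibitem{carinena} J.~F. Cari\~nena, J.~de~Lucas, and M.~F. Ra\~nada, ``A geometric approach to integrability of Abel differential equations,'' arXiv:1012.2257, 2010.
\bibitem{holder} O.~H\"older, ``Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen,'' \emph{Math. Ann.}, vol.~28, 1887.
\bibitem{knk} W.~Kager, B.~Nienhuis, and L.~P. Kadanoff, ``Exact solutions for Loewner evolutions,'' arXiv:math-ph/0309006, 2003.
\end{thebibliography}

\end{document}
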